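# Minimax Localization for Ensemble Kalman Updates: Variance Decay and the Limits of Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized ensemble Kalman updates can work with few particles when the prior covariance is approximately sparse and its variances decay. For covariances with rows in an $\ell_q$ ball, Al Ghattas and Sanz-Alonso proved that thresholding has error $N^{-(1-q)/2}$ whenever a max-log effective dimension is bounded. This paper determines how far that bound can be improved. If only the effective dimension is known, at most a logarithmic factor can be gained, and we identify it. If the ordered variances decay like $j^{-\alpha}$, with $\alpha,q\in(0,1)$, the minimax rate is $N^{-\kappa}$, where
$$\kappa=\frac12\min\Big\{\frac{(1-q)(1+\alpha q)}{1-\alpha q},\ \frac{2-q}{2-\alpha q}\Big\}.$$
The upper and lower bounds are dimension-free and match up to constants. For $\alpha<1/(2-q)$, every estimator that computes each entry from the two corresponding coordinates misses this rate by a power of $N$. This includes universal thresholding, adaptive thresholding and tapering. The same conclusions hold for the Kalman gain and the posterior covariance. For an arbitrary variance profile, we find the minimax rate up to logarithmic factors.

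## 1 Introduction

An ensemble Kalman update replaces the prior covariance by an estimate built from $N$ particles. When $N$ is far below the state dimension, this estimate is localized by shrinking or removing individual entries. Al Ghattas and Sanz-Alonso [1] gave a dimension-free analysis of localization by thresholding. Their bound uses two features of the prior: approximate sparsity of its rows, and decay of its ordered variances.

In their bound, decay only removes a factor $\log d$. Variances of order $1/\log j$ and of order $j^{-0.99}$ lead to the same power of $N$. Our aim is to find the best possible rate under the two assumptions together. Decay turns out to change the exponent continuously, up to the parametric value $1/2$. It also changes which algorithms are optimal. Thresholding is minimax in the classical setting of bounded variances [9], but under slow polynomial decay no entry-by-entry rule is minimax.

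### 1.1 Problem Description

Let $u_1,\dots,u_N$ be i.i.d. $\mathcal N(0,C)$ vectors in $\mathbb R^d$. An unknown mean can be removed by an orthogonal transformation of the sample, at the cost of one particle. For a linear forward map $A$ and a noise covariance $\Gamma\succ0$, the Kalman gain and the posterior covariance are
$$\mathscr K(C)=CA^\top(ACA^\top+\Gamma)^{-1},\qquad \mathscr C(C)=(I-\mathscr K(C)A)C .$$
A localized square root update evaluates these maps at an estimate of $C$.

Fix $q\in(0,1)$, a *variance profile* $v_1\ge\dots\ge v_d>0$, and $R\ge v_1^q$. Write $C_{(1)}\ge C_{(2)}\ge\cdots$ for the ordered diagonal entries of $C$. We study the class
$$\mathcal U=\mathcal U(v,q,R)=\Big\{C\succeq0:\ \max_i\sum_j|C_{ij}|^q\le R,\ \ C_{(j)}\le v_j\text{ for all }j\Big\}$$
and its minimax risk
$$\mathcal R_N=\inf_T\sup_{C\in\mathcal U}\big[\mathbb E\|T-C\|^2\big]^{1/2}.$$
The infimum is over all measurable functions of the ensemble. Neither the sparsity pattern nor the ordering of the variances is known.

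The max-log effective dimension of [1] is $r_\infty(C)=\max_jC_{(j)}\log(j+1)/C_{(1)}$. Suppose that $C_{(1)}\le1$ and $C_{(1)}r_\infty(C)\le r$, with $1\le r\le N$. At any fixed confidence level, [1, Theorem 3.1] bounds the error of thresholding by a constant times
$$R\,(r/N)^{(1-q)/2}.\tag{1.1}$$

### 1.2 Summary of Contributions and Outline

- Section 2 treats covariance estimation. Theorem 2.1 gives the minimax rate for every profile, up to logarithms. Theorem 2.2, the main result, gives it up to constants under polynomial decay and exhibits a phase transition. Theorem 2.4 shows that (1.1) is optimal in its own parameters exactly when $r\gtrsim\log N$.
- Section 3 treats localized updates. Theorem 3.2 is a larger lower bound for entry-by-entry localization. Theorem 3.4 transfers the rates to ensemble Kalman updates.
- Section 4 discusses limitations and open questions. All proofs are in two appendices.

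### 1.3 Related Work

Thresholding over $\ell_q$ classes was analyzed by Bickel and Levina [6]. Cai and Zhou [9] proved that it is minimax for bounded variances when $d\ge N^\beta$, $\beta>1$, under a restriction on $R$. The dimension-free bound of [1] was extended to covariance operators in [2], and [3] obtained a matching lower bound by reduction to [9]. Multi-step localized filters are studied in [11].

The closest work on unequal variances is that of Cai and Liu [7] and its operator version [4]. These papers show that entry-dependent thresholds outperform a single threshold over a weighted sparsity class. All the covariance estimation rates just mentioned have exponent $(1-q)/2$. Without sparsity, the error of the sample covariance is governed by the effective rank [14], which is unbounded for the non-summable profiles of interest here.

Our proofs borrow several ideas. The lower bound combines many mixture tests under a prior with capped degrees, as in [9]. The new elements are a rectangular design and groups of identical coordinates. Thresholding and searches over submatrices were both used by Cai and Wu [8] for detection of sparse matrices. Soft thresholding below the universal level was used to remove a logarithm in sparse PCA by Deshpande and Montanari [12]. We need such a bound for a general covariance, and derive it from the inequality of Bandeira, Boedihardjo and van Handel [5].

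### 1.4 Notation

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. For a random scalar or matrix, $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. The sample covariance is $\widehat C=N^{-1}\sum_nu_nu_n^\top$. Soft thresholding, $\psi_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$, acts entrywise on matrices. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$, and the positive constants $c,c_0,c_1,K,N_0$, depend only on $q$ and, where it appears, on $\alpha$.

## 2 Covariance Estimation: Minimax Rates under Variance Decay

For integers $1\le a\le b\le d$, define
$$m_a=a\wedge Rv_a^{-q},\qquad g_a=\frac a{m_a},\qquad \tau_{ab}=\sqrt{\frac{v_av_b}N},\qquad s_{ab}=R\tau_{ab}^{-q}.$$
Among $a$ coordinates of variance $v_a$, sparsity allows groups of $m_a$ identical coordinates, and $g_a$ counts these groups. An entry linking variances $v_a$ and $v_b$ has noise level $\tau_{ab}$, and a row can hold $s_{ab}$ entries of that size. We drop the subscripts of $\tau$ and $s$ when they are clear. Set
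$$D_{ab}=\tau\sqrt{m_ab},\qquad B_{ab}=s\tau\sqrt{a/b},\qquad \Phi=\max_{1\le a\le b\le d}\,(D_{ab}\wedge B_{ab}).\tag{2.1}$$
Here $D_{ab}$ represents the sampling error of an $a\times b$ block. The term $B_{ab}$ is the bias that thresholding can create when this block acts on a constant unit vector.

### 2.1 Localization by Sparse and Flat Test Vectors

Suppose for now that $C_{jj}\le v_j$ for all $j$. Appendix A.4 reduces the general case to this one. For $a$ a power of two, let $I_a=\{a,\dots,2a-1\}\cap\{1,\dots,d\}$. Let $M^{ab}$ denote the $I_a\times I_b$ block of a matrix $M$.

Call an index $a$ *leading* if $g_a\le N^q$, and *trailing* otherwise. Put $h=h_{ab}=s\sqrt{g_a}$, so that $D_{ab}/B_{ab}=b/h$. Define
$$|M|_{\rm sp}=\sup\{\|My\|_2:\ \|y\|_2\le1,\ y\text{ has at most }h\text{ nonzero entries}\},$$
$$|M|_{\rm fl}=\sup\{\|My\|_2:\ \|y\|_2\le1,\ \|y\|_\infty\le h^{-1/2}\}.$$
The standard splitting of a unit vector at level $h^{-1/2}$ gives
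$$\|M\|\le|M|_{\rm sp}+|M|_{\rm fl}.\tag{2.2}$$

The sample covariance is accurate on sparse vectors, and its thresholded version is accurate on flat vectors. Our estimator combines the two. Given $t=t_{ab}\ge1$, let $\lambda=t\tau$. For $a\le b$, estimate $C^{ab}$ as follows.

1. If $a$ is leading and $b\le h$, set $T^{ab}=\widehat C^{ab}$.
2. If $a$ is leading and $b>h$, let $T^{ab}$ minimize
$$H\mapsto|H-\widehat C^{ab}|_{\rm sp}+|H-\psi_\lambda(\widehat C^{ab})|_{\rm fl}.$$
3. If $a$ is trailing, set $T^{ab}=\psi_\lambda(\widehat C^{ab})$.

Complete $T$ by symmetry. Finally, replace it by a nearest point of the compact set $\mathcal U$ in operator norm. This at most doubles the error and makes the estimate positive semidefinite.

### 2.2 Main Results: Matching Upper and Lower Bounds

**Theorem 2.1 (Minimax Risk — General Profile).** *For every profile $v$, every $R\ge v_1^q$ and every $N\ge1$,*
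$$\Phi\lesssim\mathcal R_N\lesssim\Phi\log^2(2d).$$

Under polynomial decay, the logarithm can be removed.

**Theorem 2.2 (Minimax Risk — Polynomial Decay).** *Let $v_j=j^{-\alpha}$ with $\alpha\in(0,1)$, and let $1\le R\le N$. Set*
$$\kappa=\kappa_1\wedge\kappa_2,\qquad\kappa_1=\frac{(1-q)(1+\alpha q)}{2(1-\alpha q)},\qquad\kappa_2=\frac{2-q}{2(2-\alpha q)}.$$
*If $d\ge c_1(RN^q)^{1/(1-\alpha q)}$, then*
$$\mathcal R_N\asymp R^{\frac{1-\alpha}{1-\alpha q}}\,N^{-\kappa}.$$
*The upper bound holds for every $d$.*

**Remark 2.3 (Phase Transition).** For each $\alpha>0$ the quantity $C_{(1)}r_\infty(C)$ is bounded on this class, so (1.1) gives the exponent $(1-q)/2$. The true exponent $\kappa$ increases from $(1-q)/2$ to $1/2$ as $\alpha$ goes from $0$ to $1$. It equals $\kappa_1$ for $\alpha\le\alpha_*$ and $\kappa_2$ for $\alpha\ge\alpha_*$, where $\alpha_*$ is the root in $(0,1)$ of
$$q(1-q)\alpha^2-(3-2q)\alpha+1=0 .$$
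For fixed $R$ and $\alpha<\alpha_*$, the hardest block is square, with side of order $N^{q/(1-\alpha q)}$. For $\alpha>\alpha_*$, it has a bounded number of rows and order $N^{q/(2-\alpha q)}$ columns.

The next profile encodes exactly the hypotheses of (1.1).

**Theorem 2.4 (Minimax Risk — Bounded Max-Log Effective Dimension).** *Let $v_j=1\wedge r/\log(j+1)$, with $r,R\in[1,N]$, and put $L=r\vee\log N$. If $d\ge e^{10L}$, then*
$$\mathcal R_N\asymp R\Big(\frac rN\Big)^{\frac{1-q}2}\Big(\frac r{r\vee\log N}\Big)^{\frac{1-q}2}.$$
*The upper bound holds for every $d$.*

**Remark 2.5 (Comparison to the Literature).** For $r\gtrsim\log N$, Theorem 2.4 agrees with (1.1) and with the rate of [9] in dimension $e^r$. For bounded $r$, it improves (1.1) by the factor $(\log N)^{(1-q)/2}$ and shows that nothing more can be gained. The polynomial gains of Theorem 2.2 therefore cannot be expressed through $r_\infty$.

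## 3 Ensemble Kalman Updates: Limits of Entrywise Localization

### 3.1 Pairwise Estimators

**Definition 3.1.** An estimator $T$ is *pairwise* if each entry $T_{ij}$ is a measurable function of the $i$-th and $j$-th coordinates of $u_1,\dots,u_N$. The function may depend on $i,j,N$ and the parameters of the class.

Examples are hard and soft thresholding with any fixed matrix of thresholds, and Schur products with any fixed taper. The adaptive thresholding of [7], with a fixed tuning constant, is also pairwise. Spectral post-processing, such as taking the positive part, is not covered.

### 3.2 Main Results: Necessary and Sufficient Ensemble Size

**Theorem 3.2 (Pairwise Localization — Lower Bound).** *Let $v_j=j^{-\alpha}$ with $\alpha\in(0,1)$. Let $R\ge1$, $N\ge N_0$ and $d\ge c_1(RN^q)^{1/(1-\alpha q)}$. Set*
$$\kappa_{\rm pw}=\frac{1-q}{(1-\alpha q)(2-\alpha q)}.$$
*For every pairwise estimator $T$ there is $C\in\mathcal U$ such that*
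$$\mathbb P\Big(\|T-C\|\ge c_0R^{\frac{1-\alpha}{1-\alpha q}}N^{-\kappa_{\rm pw}}\Big)\ge0.01 .$$

**Remark 3.3 (Size of the Gap).** We always have $\kappa_{\rm pw}<\kappa_1$. We have $\kappa_{\rm pw}<\kappa_2$ exactly when $\alpha<1/(2-q)$, so in this range all pairwise estimators are polynomially suboptimal. For $q=\alpha=1/2$ and fixed $R$, the ensemble sizes for accuracy $\varepsilon$ compare as follows.

| Result | Ensemble size |
|---|---|
| Sufficient for thresholding, by (1.1) | $\varepsilon^{-4}$ |
| Necessary for every pairwise estimator | $\varepsilon^{-21/8}$ |
| Necessary and sufficient among all estimators | $\varepsilon^{-12/5}$ |

**Theorem 3.4 (Kalman Gain and Posterior Covariance — Minimax Rate).** *In the setting of Theorem 2.2, let $\mathscr F$ be either $\mathscr K$ or $\mathscr C$. Allow constants to depend also on $R$, $\|A\|$ and $\|\Gamma^{-1}\|$.*

1. *There is an estimator $T$ such that, for all $A$, $\Gamma$ and $C\in\mathcal U$,*
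$$\|\mathscr F(T)-\mathscr F(C)\|_{L^2}\lesssim N^{-\kappa}.$$
2. *If $A=\Gamma=I$, every estimator $S$ satisfies $\sup_{C\in\mathcal U}\|S-\mathscr F(C)\|_{L^2}\gtrsim N^{-\kappa}$.*
3. *If $A=\Gamma=I$ and $N\ge N_0$, every pairwise $T$ satisfies $\sup_{C\in\mathcal U}\|\mathscr F(T)-\mathscr F(C)\|_{L^2}\gtrsim N^{-\kappa_{\rm pw}}$. The error is taken to be infinite when $T+I$ is singular.*

## 4 Conclusions, Discussion, and Future Directions

Sparsity and variance decay together allow faster rates than the max-log effective dimension records. Under polynomial decay, the optimal ensemble size for the gain and the posterior covariance is of order $\varepsilon^{-1/\kappa}$. When the decay is slow, attaining it requires pooling information across entries.

Our upper bounds assume Gaussian particles and known class parameters. The estimator also searches over subsets of columns, so it is not computationally efficient. The most relevant open question for practice is whether a polynomial-time method attains $\kappa$ when $\alpha<1/(2-q)$. We also leave open a formula that is sharp up to constants for every profile, and the extension to several assimilation steps.

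## Appendix A. Proofs: Section 2

Subsection A.1 collects known tools. Subsection A.2 contains the lower bound construction, and Subsection A.3 analyzes one block of the estimator. Subsection A.4 proves the theorems.

### A.1 Preliminaries

**(P1) Maurey–Pisier inequality [15].** Let $Z,Z'$ be independent standard Gaussian vectors. Let $F$ be a locally Lipschitz map into a finite-dimensional normed space, with $F(Z)$ integrable. For $p\ge1$,
$$\|F(Z)-\mathbb EF(Z)\|_{L^p}\le\tfrac\pi2\|DF(Z)Z'\|_{L^p}.$$

**(P2) Chevet's inequality with Gaussian concentration [17].** Let $Z$ be a standard Gaussian matrix, and let $\mathcal A,\mathcal B$ be bounded symmetric sets. Write $\operatorname{rad}$ for the Euclidean radius and $w$ for the Gaussian width. For $p\ge1$,
$$\Big\|\sup_{x\in\mathcal A,\,y\in\mathcal B}x^\top Zy\Big\|_{L^p}\lesssim\operatorname{rad}(\mathcal A)w(\mathcal B)+\operatorname{rad}(\mathcal B)w(\mathcal A)+\sqrt p\operatorname{rad}(\mathcal A)\operatorname{rad}(\mathcal B).$$

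**(P3) Gaussian matrices [5, Corollary 2.2 and Lemma 2.5].** Let $Z$ have centered jointly Gaussian entries and at most $b$ rows and columns. Let $\sigma^2=\|\mathbb EZZ^\top\|\vee\|\mathbb EZ^\top Z\|$, and let $\nu^2$ be the norm of the covariance matrix of its entries. For $p\ge2\vee\log(2b)$,
$$\|Z\|_{L^p}\lesssim\sigma+p^{3/2}\nu .$$

**(P4) Two-point bound [16, Chapter 2].** Let $\omega$ be a fair bit, and let the data have law $P_\omega$ with $1+\chi^2(P_1,P_0)\le M$. Then every estimator of $\mu\omega$ has mean squared error $\gtrsim\mu^2/M$.

We also use a Gaussian identity. For $\|\beta\|_2<1$, let $P_\beta$ be the law of $N$ independent copies of $(\xi,\ \beta^\top\xi+(1-\|\beta\|_2^2)^{1/2}\zeta)$, where $(\xi,\zeta)$ is standard Gaussian. Then
$$\mathbb E_0\Big[\frac{dP_\beta}{dP_0}\frac{dP_{\beta'}}{dP_0}\Big]=(1-\beta^\top\beta')^{-N}.\tag{A.1}$$
Indeed, for covariances $I+E$ and $I+E'$, one copy contributes $\det(I-EE')^{-1/2}$. Here the determinant is $(1-\beta^\top\beta')^2$.

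Finally, $s_{ab}\ge s_{aa}\ge m_aN^{q/2}$, and the second inequality is an equality when $g_a>1$. Since $D_{ab}/B_{ab}=b/h$, we obtain
$$\begin{aligned}a\text{ leading}&\implies h_{ab}\ge a\ \text{ and }\ D_{aa}\le\Phi,\\ a\text{ trailing}&\implies B_{ab}\le s_{ab}\tau_{ab}\le B_{aa}=B_{aa}\wedge D_{aa}\le\Phi.\end{aligned}\tag{A.2}$$

### A.2 The Lower Bound Construction

**Proposition A.1 (Grouped Rectangular Design).** *Let $m,g,k,n$ be positive integers, $v\ge w>0$, and $L\in[1,N]$. Put $\lambda=\sqrt{vwL/N}$ and $s=R\lambda^{-q}$. Assume that*

1. *$gm+n\le d$, $\ v\le v_{gm}$, and $w\le v_{gm+n}$;*
2. *$mv^q\le R$, $\ km\le s$, $\ kn\le gs$, and $k(\lambda/v)^q\le1$;*
3. *$kL\le N$ and $k^2e^{L-1}\le1\vee(g/2)$.*

*Then $\mathcal R_N\gtrsim\lambda k\sqrt{mn/g}$.*

*Proof. The prior.* Call a sequence $S_1,\dots,S_n$ of $k$-subsets of $\{1,\dots,g\}$ admissible if no element lies in more than $\lceil2s\rceil$ of them. Any $n-1$ such sets bring fewer than $g/2$ elements to this cap, because $kn\le gs$. The number $g'$ of elements still available thus satisfies
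$$g'\ge1\vee(g/2)\ge k^2e^{L-1}.$$
In particular, admissible sequences exist. Draw one uniformly, and independently draw fair bits $\omega_1,\dots,\omega_n$.

Let $\theta^2=L/(2N)$, so that $k\theta^2\le1/2$. Let $\xi_1,\dots,\xi_g,\zeta_1,\dots,\zeta_n$ be independent standard Gaussians. The first $gm$ coordinates consist of $m$ copies of each $\sqrt v\,\xi_l$. The next $n$ coordinates are
$$Y_j=\sqrt w\Big(\omega_j\theta\sum_{l\in S_j}\xi_l+\sqrt{1-\omega_jk\theta^2}\,\zeta_j\Big).$$
The remaining coordinates are zero.

*Membership in the class.* The variances obey the profile by condition 1. For each of the first $gm$ rows, the sum of $q$-th powers is at most $mv^q+3s\lambda^q\le4R$.

For $j\ne j'$ we have $|\operatorname{Cov}(Y_j,Y_{j'})|\le(\lambda^2/v)|S_j\cap S_{j'}|$. Also,
$$\sum_{j'}|S_j\cap S_{j'}|^q\le\sum_{j'}|S_j\cap S_{j'}|\le3ks .$$
The sum of $q$-th powers in the row of $Y_j$ is therefore at most
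$$w^q+km\lambda^q+3ks(\lambda^2/v)^q\le R+R+3Rk(\lambda/v)^q\le5R .$$
Hence $5^{-1/q}C\in\mathcal U$. This rescaling changes the risk by a constant factor, and we ignore it.

*Reduction to testing.* Let $x$ be the unit vector with equal positive entries on the first $gm$ coordinates. Then
$$(Cx)_{gm+j}=\mu\omega_j,\qquad\mu=\lambda k\sqrt{m/(2g)},$$
and so $\|T-C\|^2\ge\sum_j((Tx)_{gm+j}-\mu\omega_j)^2$.

Fix $j$ and condition on $(\omega_{j'},S_{j'})_{j'\ne j}$. Then $\omega_j$ is fair, and $S_j$ is an independent uniform $k$-subset of the $g'$ available elements. The other coordinates $Y_{j'}$ are generated from $\xi$ by a known kernel, so they carry no further information. It remains to compare the two laws of the $N$ copies of $(\xi,Y_j)$. Let $S,S'$ be independent copies of $S_j$. By (A.1),
$$1+\chi^2=\mathbb E(1-\theta^2|S\cap S'|)^{-N}\le\mathbb Ee^{L|S\cap S'|}\le\Big(1+\frac{ke^L}{g'}\Big)^k\le e^e .$$
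The second inequality compares sampling without and with replacement [13, Theorem 4]. By (P4), each $j$ contributes $\gtrsim\mu^2$ to the Bayes risk. Summing over $j$ proves the claim. ∎

### A.3 Estimates for One Block

Assume that $C_{jj}\le v_j$, and fix powers of two $a\le b$. Put $\Lambda_a=m_av_a$. Bounding a norm by the trace and by the largest absolute row sum gives
$$\|C^{aa}\|\le\Lambda_a,\qquad\|C\|\le\sum_{a\text{ dyadic}}\Lambda_a.\tag{A.3}$$

Let $X$ and $Y$ be the data matrices, with $N$ rows, of the coordinates in $I_a$ and $I_b$. Let $(X',Y')$ be an independent copy of $(X,Y)$. Write $\Xi=X^\top Y/N-C^{ab}$. If $g_a\le N$ and $p\le2N$, then (P2) and Gaussian concentration give
$$\|X\|_{L^p}\lesssim\sqrt{N\Lambda_a},\qquad\big\|\|X\|_F\big\|_{L^p}\lesssim\sqrt{Nav_a},\qquad\Big\|\max_{i\in I_a}\widehat C_{ii}^{1/2}\Big\|_{L^p}\lesssim\sqrt{v_a}.\tag{A.4}$$
The last bound also requires $\log(2a)\le N$. The same statements hold for $Y$, with $b$ in place of $a$.

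The first lemma is a cross-covariance bound of a familiar type; see [10].

**Lemma A.2 (Sparse Test Vectors).** *Let $g_a\le N$, $2\le p\le N$ and $\bar h=h\wedge b$. Then*
$$\big\||\Xi|_{\rm sp}\big\|_{L^p}\lesssim\tau\sqrt{m_a\bar h\log(eb/\bar h)}+\tau\sqrt{(a+pm_a)(m_b\wedge\bar h)}.$$

*Proof.* By (P1), we may replace $\Xi$ by $(X^\top Y'+X'^\top Y)/N$. The two summands have the same law.

Condition on $X$. Apply (P2) to $\mathcal A=\{Xx:\|x\|_2\le1\}$ and to the image $\mathcal B$ of the $\bar h$-sparse unit ball under $(C^{bb})^{1/2}$. We have
$$\operatorname{rad}(\mathcal A)=\|X\|,\qquad w(\mathcal A)\le\|X\|_F,\qquad\operatorname{rad}(\mathcal B)^2\le v_b(m_b\wedge\bar h).$$
For $\eta\sim\mathcal N(0,C^{bb})$ and $\rho=4v_b\log(eb/\bar h)$,
$$w(\mathcal B)^2\le\bar h\rho+\sum_j\mathbb E(\eta_j^2-\rho)_+\lesssim v_b\bar h\log(eb/\bar h).$$
Now integrate over $X$ using (A.4). ∎

**Lemma A.3 (Soft Thresholding at Any Level).** *Let $\lambda=t\tau$ with $t\ge1$. We can write $\psi_\lambda(\widehat C^{ab})-C^{ab}=V+W$ so that the following hold.*

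1. *Every row and column of $V$ has $\ell_1$ norm at most $6ts\tau$.*
2. *$\|W\|_{L^2}\lesssim\tau be^{-ct}$.*
3. *If $g_a,g_b\le N$ and $2\vee\log(2b)\le p\le N$, then*
$$\|W\|_{L^p}\lesssim\tau\big(\sqrt{m_ab}+\sqrt{m_ba}\big)e^{-ct}+p^{3/2}\tau\sqrt{m_am_b}.$$

*Proof. The decomposition.* Let $\bar\Xi$ be $\Xi$ with its entries clipped to $[-\lambda,\lambda]$. Set
$$V^0=\psi_\lambda(C^{ab}+\bar\Xi)-C^{ab},\qquad W^0=\psi_\lambda(\widehat C^{ab})-\psi_\lambda(C^{ab}+\bar\Xi).$$
Then $|V^0_{ij}|\le|C_{ij}|\wedge2\lambda$ and $|W^0_{ij}|\le(|\Xi_{ij}|-\lambda)_+$.

We claim that $|\mathbb E\psi_\lambda(\widehat C_{ij})-C_{ij}|\le|C_{ij}|\wedge\lambda$. The bound $\lambda$ follows from $|\psi_\lambda(x)-x|\le\lambda$. For the other bound, assume by symmetry that $C_{ij}\ge0$. Regressing coordinate $j$ on coordinate $i$ gives $\widehat C_{ij}=U+U'$, where $U\ge0$ has mean $C_{ij}$ and $U'$ is symmetric given $U$. Since $\psi_\lambda$ is odd, nondecreasing and 1-Lipschitz,
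$$0\le\mathbb E\psi_\lambda(U+U')\le\mathbb EU=C_{ij}.$$
This proves the claim.

Take $V=V^0+\mathbb EW^0$ and $W=W^0-\mathbb EW^0$. Then
$$|V_{ij}|\le3(|C_{ij}|\wedge2\lambda)\le3|C_{ij}|^q(2\lambda)^{1-q},$$
which gives part 1. Bernstein's inequality gives $\mathbb P(|\Xi_{ij}|>x\tau)\le2e^{-cx}$. Hence
$$\mathbb E(|\Xi_{ij}|-\lambda/2)_+^2\lesssim\tau^2e^{-ct}.\tag{A.5}$$
Bounding $\|W\|$ by $\|W\|_F$ gives part 2.

*Counting large errors.* Let $\delta_{\rm row}$ and $\delta_{\rm col}$ be the largest numbers of entries with $|\Xi_{ij}|>\lambda$ in a row and in a column. Put
$$f_i=\Big(\sum_j(|\Xi_{ij}|-\lambda/2)_+^2\Big)^{1/2}.$$
Then $\delta_{\rm row}^{1/2}\le2\max_if_i/\tau$, and $\mathbb Ef_i\lesssim\tau\sqrt b\,e^{-ct}$ by (A.5).

The function $f_i$ is 1-Lipschitz in the $i$-th row of $\Xi$. Given $(X,Y)$, its derivative in the direction $(X',Y')$ is therefore a centered Gaussian with standard deviation at most
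$$N^{-1/2}\Big(\sqrt{\widehat C_{ii}\Lambda_b}+\sqrt{v_a\|\widehat C^{bb}\|}\Big).$$
Apply (P1) to $(f_i)_i$ in the maximum norm. Using $p\ge\log(2b)$ and (A.4), and then exchanging rows and columns, we get
$$\|\delta_{\rm row}^{1/2}\|_{L^{2p}}\lesssim\sqrt b\,e^{-ct}+\sqrt{pm_b},\qquad\|\delta_{\rm col}^{1/2}\|_{L^{2p}}\lesssim\sqrt a\,e^{-ct}+\sqrt{pm_a}.\tag{A.6}$$

*The norm of $W$.* Almost surely, the derivative of $W^0$ is $M\circ(X^\top Y'+X'^\top Y)/N$. Here $M$ is a zero-one matrix determined by $(X,Y)$ and supported where $|\Xi_{ij}|>\lambda$. By (P1), it suffices to bound $Z=M\circ(X^\top Y'/N)$. The other summand is treated by exchanging rows and columns.

Given $(X,Y)$, the entries of $X^\top Y'/N$ are Gaussian with covariance $\widehat C^{aa}\otimes C^{bb}/N$. Thus, conditionally, $\nu^2\le\|\widehat C^{aa}\|\Lambda_b/N$ and
$$\mathbb EZZ^\top=\frac1N\widehat C^{aa}\circ\big(M\operatorname{diag}(C^{bb})M^\top\big),\qquad\mathbb EZ^\top Z=\frac1NC^{bb}\circ\big(M^\top\operatorname{diag}(\widehat C^{aa})M\big).$$
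Schur's inequality $\|P\circ Q\|\le\|P\|\max_iQ_{ii}$, valid for $P,Q\succeq0$, yields
$$N\sigma^2\le\|\widehat C^{aa}\|\,v_b\,\delta_{\rm row}+\Lambda_b\,\max_{i\in I_a}\widehat C_{ii}\ \delta_{\rm col}.$$
Apply (P3) conditionally, and then use Cauchy–Schwarz with (A.4) and (A.6). This gives part 3. ∎

We now apply these lemmas to the estimator of Section 2.1, before its final projection. Write $\Delta=T-C$. For leading $a$, put $G_{ab}=\tau\sqrt{m_a\bar h}$. When $b>h$,
$$|V|_{\rm fl}\le6ts\tau\sqrt{a/h}=6tG_{ab}.$$
Using (2.2) and the minimizing property of $T^{ab}$, we obtain
$$\|\Delta^{ab}\|\lesssim\begin{cases}|\Xi|_{\rm sp},&a\text{ leading},\ b\le h,\\ |\Xi|_{\rm sp}+tG_{ab}+\|W\|,&a\text{ leading},\ b>h,\\ ts\tau+\|W\|,&a\text{ trailing}.\end{cases}\tag{A.7}$$

For leading $a$ we also have
$$G_{ab}\le\sqrt2\,\Phi,\qquad\tau\sqrt{a(m_b\wedge\bar h)}\le G_{ab}+D_{aa}(v_b/v_a)^{(1-q)/2}.\tag{A.8}$$
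For the first bound, if $b\le h$ then $G_{ab}=D_{ab}\wedge B_{ab}$. Otherwise $b'=\lceil h\rceil$ lies in $[a,b]$, and $v_{b'}\ge v_b$ gives $D_{ab'}\wedge B_{ab'}\ge G_{ab}/\sqrt2$. For the second bound, if $m_a=a$ then the left side is at most $G_{ab}$. Otherwise $m_a=Rv_a^{-q}$, and we use $m_b\le Rv_b^{-q}$.

### A.4 Proof of Main Results in Section 2

**Reduction to ordered variances.** Fix $d'\le d$. Sort the coordinates by their sample variances $\widetilde C_{ii}$, computed from half of the ensemble. Let $\mathcal E$ be the event that $|\widetilde C_{ii}-C_{ii}|\le(C_{ii}\vee v_{d'})/2$ for all $i$. Chi-squared tail bounds give
$$\mathbb P(\mathcal E^c)\le2\sum_{j\le d}\exp\big(-cN(1\vee v_{d'}/v_j)\big).\tag{A.9}$$
On $\mathcal E$, the $j$-th largest sample variance is at most $\frac32v_{j\wedge d'}$. The coordinate in position $j$ therefore has true variance at most $3v_{j\wedge d'}$.

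Apply the block estimator to the first $d'$ coordinates of the other half, divided by $\sqrt3$. Multiply the result by 3, pad it with zeros, undo the sorting, and project onto $\mathcal U$. Halving $N$ changes our rates only by constants. The event $\mathcal E^c$ contributes at most $2\sup_{\mathcal U}\|C\|\,\mathbb P(\mathcal E^c)^{1/2}$ to the risk.

**Proof of Theorem 2.1.** *Lower bound.* By (A.2), it suffices to show that $\mathcal R_N\gtrsim D_{ab}\wedge B_{ab}$ when $a$ is leading or $a=b$. For $b=1$, apply (P4) to a single coordinate of variance $v_1$ or $v_1(1-1/(2\sqrt N))$.

For $b\ge2$, use Proposition A.1 with $L=1$, $v=v_a$, $w=v_b$ and
$$m=\Big\lceil\frac{m_a}2\Big\rceil,\qquad g=\Big\lfloor\frac{\lceil a/2\rceil}m\Big\rfloor,\qquad k=1\vee\Big\lfloor\frac12\Big(\sqrt g\wedge\frac{gs}b\Big)\Big\rfloor,\qquad n=\Big\lfloor\frac b2\wedge gs\Big\rfloor .$$
Then $\lambda=\tau$, $m_a/2\le m\le m_a$ and $g_a/4\le g\le2g_a$. Condition 1 holds since $gm\le a$ and $gm+n\le b$.

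If $k=1$, conditions 2 and 3 follow from $\tau\le v_a$ and $m\le Rv_a^{-q}\le s$. If $k\ge2$, then $km\le s/2$, $kn\le gs$ and $k^2\le g/4$. In this case $g>1$, which forces $Rv_a^{-q}=m_a\le2m$. Hence
$$k(\tau/v_a)^q=kRv_a^{-q}/s\le1 .$$
It remains to check that $k\le N$. For leading $a$, this follows from $g\le2N$. For $a=b$, the last display gives $k\le N^{q/2}$.

If $b\le gs$, then $n\asymp b$ and $k\gtrsim\sqrt g\wedge gs/b$. Therefore
$$\mathcal R_N^2\gtrsim\tau^2mb\,(1\wedge gs^2/b^2)\asymp D_{ab}^2\wedge B_{ab}^2 .$$
If $b>gs$, then $n\asymp gs$, and $\mathcal R_N^2\gtrsim\tau^2ms\gtrsim\tau^2s^2a/b=B_{ab}^2$.

*Upper bound.* Both $D_{aa}$ and $B_{aa}$ are at least $\Lambda_a/\sqrt N$. By (A.3),
$$\sup_{\mathcal U}\|C\|\lesssim\sqrt N\,\Phi\log(2d).$$
If $N\le K\log(2d)$, the zero estimator therefore suffices.

Otherwise, use the reduction with $d'=d$. For $K$ large, (A.9) is $\lesssim e^{-cN/2}$, so its contribution is within the claimed bound. Let $t$ be a large multiple of $\log(2d)$. Combine (A.2), (A.7), (A.8), Lemma A.2 with $p=2$, and Lemma A.3(2). Since $\tau\le D_{11}\le\Phi$, these give $\|\Delta^{ab}\|_{L^2}\lesssim\Phi\log(2d)$ for every block. There are $O(\log^2(2d))$ blocks, and $\|\Delta\|^2\le\sum_{a,b}\|\Delta^{ab}\|^2$. ∎

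**Proof of Theorem 2.2.** *Step 1: the rate.* Put
$$z=\alpha q,\qquad J=R^{1/(1-z)},\qquad\Lambda=J^{1-\alpha},\qquad\Phi_*=\Lambda N^{-\kappa}.$$
In the variables $x=a/J$ and $y=b/J$, we have $g_a=1\vee x^{1-z}$ and $\Lambda_a=\Lambda\,(x^{1-\alpha}\wedge x^{z-\alpha})$. Thus $a$ is leading exactly when $x\le x_*:=N^{q/(1-z)}$. Also, (A.3) gives $\sup_{\mathcal U}\|C\|\lesssim\Lambda$.

For $0<x\le x_*$, define
$$\bar y(x)=\big(N^q(x\vee x^z)\big)^{1/(2-z)},\qquad\varphi(x)^2=N^{-1}(x^{1-\alpha}\wedge x^{z-\alpha})\,\bar y(x)^{1-\alpha}.$$
Then $x\le\bar y(x)\le\bar y(x_*)=x_*$. With $\varrho=y/\bar y(x)$, substitution in (2.1) gives
$$D_{ab}=\Lambda\varphi(x)\varrho^{(1-\alpha)/2},\qquad\frac{D_{ab}}{B_{ab}}=\frac bh=\varrho^{(2-z)/2}.\tag{A.10}$$
The function $\varphi$ increases on $(0,1]$ and is a power function on $[1,x_*]$. Its values at the ends of the latter interval are $\varphi(1)=N^{-\kappa_2}$ and $\varphi(x_*)=N^{-\kappa_1}$. Hence $\Lambda\max\varphi=\Phi_*$.

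Taking $a=\lceil Jx\rceil$ and $b=\lceil J\bar y(x)\rceil$ for $x\in\{1,x_*\}$ shows that $\Phi\gtrsim\Phi_*$. The lower bound now follows from Theorem 2.1.

*Step 2: truncation.* For $N<N_0$ the zero estimator suffices, so let $N$ be large. Use the reduction with $d'=d\wedge\lceil N^K\rceil$. Then (A.9) gives $\mathbb P(\mathcal E^c)\lesssim d'e^{-cN}\lesssim1/N$.

On $\mathcal E$, the covariance $C'$ of the discarded coordinates satisfies $\|C'\|\le R(3v_{d'})^{1-q}$. Discarding them costs at most $3\sqrt{\|C\|\|C'\|}$. Since $R\le N$, this is $\lesssim\Lambda N^{-1/2}$ for $K$ large.

There remain $O(\log^2N)$ blocks. Since $\kappa<1/2$, a contribution of $\Lambda N^{-1/2}$ times a fixed power of $\log N$ from each block is negligible.

*Step 3: deterministic bounds.* For trailing $a$, set $\varrho=y/x_*$. For leading $a$, (A.10) gives
$$G_{ab}\le\Phi_*\min\big\{\varrho^{(1-\alpha)/2},\ \varrho^{-\alpha(2-q)/4}\big\},\qquad D_{aa}(v_b/v_a)^{(1-q)/2}\le\Phi_*(a/b)^{\alpha(1-q)/2}.\tag{A.11}$$
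For trailing $a$,
$$s\tau=\Lambda\varphi(x_*)\,(xy/x_*^2)^{-\alpha(1-q)/2}\le\Phi_*\varrho^{-\alpha(1-q)/2},\qquad\varrho\ge b/a.\tag{A.12}$$
In both cases $g_a\le g_b$, and $\Lambda_a$ decreases for $x\ge1$. Therefore
$$\tau\sqrt{m_ba}\le D_{ab}\le\Phi_*\varrho^{(1-\alpha)/2},\qquad\tau\sqrt{m_am_b}\le\Lambda N^{-1/2}.\tag{A.13}$$

*Step 4: blocks with $g_b>N$.* Let $t$ be a large multiple of $\log N$, so that Lemma A.3(2) gives $\|W\|_{L^2}\lesssim N^{-1/2}$. For these blocks, $\varrho\ge y/x_*\ge N^{1-q}$. If $a$ is leading, then also $b/a\ge N^{1-q}$. By (A.7), (A.8), (A.11), (A.12) and Lemma A.2 with $p=2$,
$$\|\Delta^{ab}\|_{L^2}\lesssim\Phi_*N^{-c}\log N+N^{-1/2}.$$
The sum over these blocks is $\lesssim\Phi_*$.

*Step 5: blocks with $g_b\le N$.* Choose $t=K'(1+\log_+\varrho)$, with $K'$ so large that $e^{-ct}\le\varrho^{-2}$ whenever $\varrho\ge1$. Thresholding is used only when $\varrho\ge1$. Choose $p\asymp\log N$ with $p\ge2\vee\log(2d')$.

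Apply (A.7) with Lemmas A.2 and A.3(3), and insert (A.8) and (A.11)–(A.13). The factors $t$ and $\log(eb/\bar h)$ are $O(1+\log_+\varrho)$, so the negative powers of $\varrho$ absorb them. We obtain $\|\Delta^{ab}\|_{L^p}\lesssim e_{ab}$, where
$$e_{ab}=\Phi_*(a/b)^c+\Phi_*(\varrho\wedge\varrho^{-1})^c\,\mathbf 1_{\{a\text{ leading}\}}+p^{3/2}\Lambda N^{-1/2}.$$

Doubling $b$ doubles $\varrho$. Among leading indices, doubling $a$ divides $\varrho$ by at least $2^{z/2}$. Summing geometric series, the symmetric extension of $(e_{ab})$ has all row sums $\lesssim\Phi_*$. Its operator norm is therefore $\lesssim\Phi_*$.

The norm of a block matrix is at most the norm of its matrix of block norms. Hence these blocks contribute $\lesssim\Phi_*Z$, where $Z=\max_{a,b}\|\Delta^{ab}\|/e_{ab}$. Finally,
$$\|Z\|_{L^2}\le\|Z\|_{L^p}\lesssim(\log^2N)^{1/p}\lesssim1 .$$
This proves the upper bound. ∎

**Proof of Theorem 2.4.** *Lower bound.* Apply Proposition A.1 with
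$$v=w=\frac r{10L},\qquad m=\lfloor Rv^{-q}\rfloor,\qquad k=\lfloor(N/L)^{q/2}\rfloor,\qquad g=\lceil2Ne^L\rceil,\qquad n=gm .$$
Conditions 2 and 3 follow from these definitions, since $s=Rv^{-q}(N/L)^{q/2}\ge km$. Condition 1 holds because $2gm+1\le61e^{4L}\le e^{10L}$. We conclude that $\mathcal R_N\gtrsim\lambda km\asymp R\lambda^{1-q}$, where $\lambda=r/(10\sqrt{NL})$.

*Upper bound.* Let $\ell=\lfloor N^{q/4}\rfloor$ if $r<\log N$, and $\ell=0$ otherwise. Then $v_{\ell+1}\lesssim r/L$. Put
$$\lambda_0=r/\sqrt{NL}\ \le\ \lambda_1=\sqrt{r/N}.$$
Consider pairs $(T,S)$ with $T\in\mathcal U$ and $S$ a set of at most $\ell$ coordinates. Choose a pair minimizing $\max_{i,j}|T_{ij}-\widehat C_{ij}|/\lambda_{ij}$. Here $\lambda_{ij}=\lambda_1$ if $i$ or $j$ lies in $S$, and $\lambda_{ij}=\lambda_0$ otherwise.

Let $Z$ be the value of this objective at $(C,S_C)$, where $S_C$ indexes the $\ell\wedge d$ largest variances. By [1, Lemma B.8], a Gaussian sample with $C_{(1)}\le\eta$ and $C_{(1)}r_\infty(C)\le r$ satisfies
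$$\Big\|\max_{i,j}|\widehat C_{ij}-C_{ij}|\Big\|_{L^2}\lesssim\sqrt{\eta r/N}+r/N .$$
Applying this to all coordinates, and to those outside $S_C$, gives $\|Z\|_{L^2}\lesssim1$.

All entries of $T-C$ are at most $2Z\lambda_1$ in magnitude. Those with both indices outside $S\cup S_C$ are at most $2Z\lambda_0$. In each row, the sum of $q$-th powers is at most $2R$. Use row sums outside $S\cup S_C$ and the Frobenius norm for the rest:
$$\|T-C\|\lesssim R(Z\lambda_0)^{1-q}+\big(\ell R\,(Z\lambda_1)^{2-q}\big)^{1/2}.$$
If $\ell>0$, then $\ell\lambda_1^{2-q}/\lambda_0^{2-2q}\le N^{-q/4}\log N\lesssim1$. Hence $\|T-C\|_{L^2}\lesssim R\lambda_0^{1-q}$. ∎

## Appendix B. Proofs: Section 3

**Proof of Theorem 3.2.** A pairwise rule must suppress noise across a long rectangular block. We show that it then also suppresses a coherent signal in some square part of that block.

*Step 1: two models.* With $z,J,\Lambda$ as above, set
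$$g=\lceil N^{q/(2-z)}\rceil,\qquad m=\lceil Jg^{z/(1-z)}\rceil,\qquad a=gm,\qquad b=ga,\qquad\tau=\tau_{ab}.$$
Direct substitution gives
$$mv_a^q\asymp a\tau^q\asymp R,\qquad mb=a^2,\qquad a\tau\asymp\Lambda N^{-\kappa_{\rm pw}},\qquad b\asymp(RN^q)^{1/(1-z)}.\tag{B.1}$$
Also $\tau/2\le v_b$, since $v_a/v_b=g^\alpha\le2N$. For $N\ge N_0$ we have $b\ge256$.

In the *null model*, the first $a$ coordinates form $g$ independent groups of $m$ identical coordinates of variance $v_a$. The next $b$ coordinates, called columns, have variance $v_b$ and are independent of each other and of the groups. The remaining coordinates are zero.

For a set $Q$ of $a$ columns, the *$Q$-model* has the same groups and variances. Each group and each column in $Q$ is now the sum of a common $\mathcal N(0,\tau/2)$ variable and its own independent Gaussian. The other columns are unchanged.

By (B.1), all these covariances lie in $\mathcal U$ after multiplication by one constant, which we ignore. Suppose that $\|T-C\|\le\varepsilon$ with probability at least $0.99$ in every one of these models. It suffices to prove that $\varepsilon\ge a\tau/40$.

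*Step 2: the null model.* For a group $I$ and a column $j$, put $S_{Ij}=m^{-1}\sum_{i\in I}T_{ij}$. This is a function of the data $\xi_I\in\mathbb R^N$ shared by the group and of the data in column $j$. Let $M=\varepsilon/\sqrt m+\tau/2$.

Testing $T-C$ against the indicator of $I$ shows that $\sum_jS_{Ij}^2\le M^2$ with probability at least $0.99$. Call $\xi_I$ *good* if the conditional null probability of this event is at least $1/2$. Then $\xi_I$ is good with probability at least $0.98$.

Given $\xi_I$, the variables $U_j=1\wedge(S_{Ij}^2/M^2)$ are independent. For good $\xi_I$, therefore,
$$\frac1{2e}\le\mathbb E_0\big[e^{-\sum_jU_j}\mid\xi_I\big]\le\exp\Big(-(1-e^{-1})\sum_j\mathbb E_0[U_j\mid\xi_I]\Big).$$
This gives $\sum_j\mathbb E_0[U_j\mid\xi_I]\le3$. Thus the variables
$$Z_{Ij}=(|S_{Ij}|\wedge M)\,\mathbf 1_{\{\xi_I\text{ good}\}}$$
satisfy $\sum_j\mathbb E_0Z_{Ij}^2\le3M^2$.

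Let $Q$ consist of the $a$ columns with the smallest values of $\sum_I\mathbb E_0Z_{Ij}^2$. The average of $\mathbb E_0Z_{Ij}^2$ over all $I$ and all $j\in Q$ is then at most $3M^2/b$.

*Step 3: change of measure.* In the $Q$-model, the pair $(I,j)$ with $j\in Q$ has its null variances and correlation $1/(2\sqrt N)$. By (A.1), its likelihood ratio has second moment $(1-1/(4N))^{-N}\le4/3$. Let $\bar Z$ be the average of $Z_{Ij}$ over all $I$ and all $j\in Q$. Cauchy–Schwarz, applied to each pair and then to the average, gives
$$\mathbb E_Q\bar Z\le\frac{2M}{\sqrt b}=\frac{2\varepsilon}a+\frac\tau{\sqrt b}.\tag{B.2}$$

*Step 4: the $Q$-model.* Each $\xi_I$ has the same law as in the null model. By Markov's inequality, with probability at least $0.95$ we have both $\|T-C\|\le\varepsilon$ and at least $g/2$ good groups.

On this event, $|S_{Ij}-\tau/2|\le\varepsilon/\sqrt m$ for $j\in Q$, so the truncation at $M$ has no effect. Test $T-C$ against the indicators of the good groups and of $Q$. This shows that the average of $S_{Ij}$ over these pairs is at least $\tau/2-\sqrt2\,\varepsilon/a$. Since $\bar Z\ge0$ always,
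$$\mathbb E_Q\bar Z\ge\frac\tau8-\frac\varepsilon{2a}.$$
Together with (B.2) and $b\ge256$, this gives $\varepsilon\ge a\tau/40$. ∎

**Proof of Theorem 3.4.** Let $M=\sup_{\mathcal U}\|C\|\lesssim\Lambda$. On positive semidefinite matrices of norm at most $M$, the maps $\mathscr K$ and $\mathscr C$ are Lipschitz, with constants depending only on $M$, $\|A\|$ and $\|\Gamma^{-1}\|$ [1, Lemmas A.4 and A.6]. The estimator of Theorem 2.2 takes values in $\mathcal U$, so part 1 follows.

If $A=\Gamma=I$, both maps equal $\mathscr F(C)=I-(C+I)^{-1}$. The resolvent identity gives
$$T-C=(T+I)\big(\mathscr F(T)-\mathscr F(C)\big)(C+I).\tag{B.3}$$
Given an estimator $S$, let $T\in\mathcal U$ minimize $\|\mathscr F(T)-S\|$. By (B.3),
$$\|T-C\|\le2(1+M)^2\|S-\mathscr F(C)\|.$$
Part 2 now follows from Theorem 2.2.

For part 3, put $\delta=\|\mathscr F(T)-\mathscr F(C)\|$. By (B.3),
$$\|T-C\|\le\big(1+M+\|T-C\|\big)(1+M)\,\delta .$$
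Hence $\delta\gtrsim1\wedge\|T-C\|$, and Theorem 3.2 completes the proof. ∎
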